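# Freezing and Ballistic Escape in Quasi-Monte Carlo Simulation of Lattice Random Walks

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the sorted quasi-Monte Carlo (QMC) method of El Haddad, Lécot and L'Ecuyer when the number $n$ of steps is large compared with the number $N$ of chains. The chains are random walks on $\mathbb Z^s$ with finitely many possible steps. For $s=1$, chains with a common starting point stay within $O(N\log n)$ of the mean, whichever admissible sequence is used. Suppose also that the step probabilities are $b$-adic fractions, where $b$ is the base of the sequence. Then, in every dimension and with balanced batches, the largest error over the initial states has exact order $\min(1,\sqrt n\,N^{-1/s})$. For such walks in the plane, with a digital sequence and either of two natural rules for ties, the simulated variance is either bounded or of order $n^2$. It never has the true order $n$, and both cases occur with the Sobol' sequence. Scrambling independently at each step gives a variance bound that is uniform in $n$.

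**Keywords.** Markov chains, quasi-Monte Carlo, random walks, digital sequences, long-time behavior.

## 1 Introduction

Lattice random walks are a standard way to approximate diffusions in physics and finance. The approximation improves as the time step shrinks, so a simulation method should remain accurate over many steps. Monte Carlo does: with $N$ independent paths, it estimates a distribution function with error $O(N^{-1/2})$ regardless of the number of steps.

QMC methods that sort the paths before each step were developed for diffusion in [MC93, LE99, ELV10] and for one-dimensional Markov chains in [LT04]. El Haddad, Lécot and L'Ecuyer [ELL08] treat chains on $\mathbb Z^s$. They sort the $N$ chains into nested batches and move them with consecutive blocks of a single $(t,s+1)$-sequence. For chains that change one coordinate at a time and satisfy variation conditions, they bound the error after $n$ steps by $O(nN^{-1/(s+1)})$.

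Later work mostly concerns nets that are randomized afresh at each step, with a fixed horizon [LLT08, GC15, DDPZ26]. Bounds uniform in time are known for a linear Gaussian filtering model, even with dependent point sets [Ger25], and under a contraction condition [DDPZ26]. Neither result covers random walks.

The proof in [ELL08] uses only the fact that each block is a net. But the blocks of a sequence are also balanced against one another. *What does this balance in time do to the simulation?* Without sorting, it is known that a uniformly distributed sequence can be unsuitable for driving an Euler scheme [HM97]. One might expect the sort to cure this, since it keeps reassigning the points to the chains.

We show that the cure is temporary, at least on the line and, under the assumptions of the Summary, in the plane. Each position in the sorted array receives its own low-discrepancy sequence of steps, so a chain can leave its drift line only by changing positions. A rearrangement argument then limits the number of changes. For $b$-adic probabilities we also replace the bound $nN^{-1/(s+1)}$ by the exact worst-case order $\min(1,\sqrt n\,N^{-1/s})$, with no restriction on the directions of the steps.

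Section 2 describes the method. Section 3 contains the lemmas on discrepancies and rearrangements, and Section 4 the main results. Two examples are worked out in Section 5.

## 2 The method

Let $V\subset\mathbb Z^s$ be finite, and let $p_v>0$, $v\in V$, be probabilities with mean $\mu=\sum_v p_vv$. We assume that every coordinate of a step has positive variance. Partition $[0,1)$ into intervals $J_v$ of lengths $p_v$, closed on the left and open on the right, and put $\varphi(u)=v$ for $u\in J_v$. The same partition is used in every state. We write $S_n$ for the sum of $n$ independent steps, $\lambda_n$ for the law at time $n$ of the walk with initial law $\lambda_0$, and $|\cdot|$ for the maximum norm.

Fix a base $b\ge2$ and integers $d_1,\dots,d_s\ge0$. Put $m=d_1+\dots+d_s$ and $N=b^m$. The batches are *balanced* if the $d_r$ differ by at most one. A *label* is a vector $k$ of integers with $0\le k_r<b^{d_r}$, and its cell is
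$$I_k=\prod_{r=1}^s\big[k_rb^{-d_r},(k_r+1)b^{-d_r}\big).$$
A *column* consists of the $b^{d_s}$ labels with given $k_1,\dots,k_{s-1}$.

**The points.** An *aligned run* is a set of indices $\{ib^j,\dots,(i+1)b^j-1\}$. An elementary interval is a product of intervals of the form $[ib^{-j},(i+1)b^{-j})$. A $(t,m,s+1)$-net consists of $b^m$ points of $[0,1)^{s+1}$, with $b^t$ in every elementary interval of volume $b^{t-m}$. In a $(t,s+1)$-sequence, every aligned run of length $b^j$, $j>t$, is a $(t,j,s+1)$-net [Nie92].

We call a $(t,s+1)$-sequence $Y=(y_p)_{p\ge0}$ *admissible* if each block $Y_n=\{y_p:nN\le p<(n+1)N\}$ has exactly one point in each $I_k\times[0,1)$. The sequences of [ELL08] are admissible, and $Y$ is always assumed to be so. The last coordinate of the point in question is denoted by $u_k(n)$.

The sequence is *digital* if $b$ is prime and every digit of every coordinate of $y_p$ is an affine function over $\mathbb F_b$ of the digits of $p$. This covers the Sobol', Faure and Niederreiter constructions in a prime base.

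**Sorting and moving the chains.** Let $x_i(n)$, $0\le i<N$, be the states at time $n$. They form the multiset $\Xi_n$, with empirical law $\widehat\lambda_n$. We sort the chains by their first coordinate into $b^{d_1}$ equal batches, sort each batch by the second coordinate into $b^{d_2}$ equal batches, and so on. This gives the chains distinct labels $\kappa_i(n)$ such that, for each $r$,
$$\kappa_{i,l}=\kappa_{j,l}\ (l<r)\ \text{ and }\ \kappa_{i,r}<\kappa_{j,r}\quad\Longrightarrow\quad x_{i,r}\le x_{j,r}.\tag{1}$$
Then
$$x_i(n+1)=x_i(n)+\varphi\big(u_{\kappa_i(n)}(n)\big).$$
We shall use the centered states and steps
$$z_i(n)=x_i(n)-n\mu,\qquad \eta_k(n)=\varphi(u_k(n))-\mu.$$

Ties may be broken arbitrarily unless we say otherwise. They are broken *consistently* if one of the following rules is used throughout:

1. by the chain number $i$;
2. by the lexicographic order of the previous labels, with any choice at time $0$.

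## 3 Discrepancies and rearrangements

For $h\in\mathbb Z^s$, let $F_h=\{x:x_r<h_r\text{ for all }r\}$. As in [ELL08], the error is
$$D^*(\Xi_n,\lambda_n)=\sup_h\big|\widehat\lambda_n(F_h)-\lambda_n(F_h)\big|.$$
The walk is *$b$-adic* if all $p_v$ are multiples of $b^{-a}$ for some integer $a\ge1$. Otherwise we put $a=\infty$. Define
$$\Lambda(\ell)=\min(1+\log_b\ell,\ t+a),\qquad \Delta=\sum_{r<s}b^{-d_r}+\Lambda(b^{d_s})\,b^{-d_s}.$$

**Balance in time and in space.** The first lemma is a standard consequence of the net property. Its statement about time is the source of the effects studied here.

**Lemma 1.** *Take $\ell$ consecutive terms $u_k(n)$, either in $n$ with $k$ fixed, or along a column with $n$ fixed. The number of these terms in $J_v$ differs from $\ell p_v$ by at most $4b^{t+1}\Lambda(\ell)$. For a $b$-adic walk, the difference is zero on aligned runs of length at least $b^{t+a}$.*

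*Proof.* An aligned run of length $b^j$, $j>t$, has exactly $b^t$ terms in each elementary interval of length $b^{t-j}$. In the first case, this holds because the corresponding blocks form a $(t,m+j,s+1)$-net. In the second, it holds because $Y_n$ is a $(t,m,s+1)$-net and the corresponding cells form an elementary interval of volume $b^{j-m}$.

The difference on such a run is therefore at most $2b^t$, and it is zero if $j\ge t+a$. The bound $2b^t$ is trivial for $j\le t$. Any $\ell$ consecutive indices split into aligned runs, with fewer than $2b$ runs of each length $b^j\le\ell$. At most $\Lambda(\ell)$ lengths contribute. ∎

Consequently, for all $k$, $n$ and $\ell\ge1$,
$$\Big|\sum_{j=n}^{n+\ell-1}\eta_k(j)\Big|\le A(\ell):=4b^{t+1}\Lambda(\ell)\sum_{v\in V}|v|.\tag{2}$$
For a $b$-adic walk, $A:=\sup_\ell A(\ell)$ is finite.

The next lemma is the counting argument that underlies Lemma 3 of [ELL08].

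**Lemma 2.** *Fix $n$ and $h$. Apart from a fraction at most $\sum_{r<s}b^{-d_r}$ of the columns, the labels of the chains in $F_h$ form an initial segment of each column.*

*Proof.* For $r<s$, call the batch $(k_1,\dots,k_r)$ *split* if the inequality $x_r<h_r$ holds for some but not all of its chains. By (1), at most one of the $b^{d_r}$ batches with given $k_1,\dots,k_{r-1}$ is split. In a column contained in no split batch, each of the first $s-1$ inequalities holds for all chains or for none, and the last coordinate is nondecreasing. ∎

**Rearrangements.** Sorting on a line cannot turn bounded partial sums into large displacements. The following lemma is a discrete analogue of the comparison bounds for the Skorokhod reflection problem.

**Lemma 3.** *For $n_1\le n\le n_2$, let $\zeta(n)=(\zeta_0(n),\dots,\zeta_{M-1}(n))$ be a nondecreasing real vector. Suppose that $\zeta(n+1)$ is the nondecreasing rearrangement of $\zeta(n)+\theta(n)$, and that all the sums $W_k(n)=\sum_{n_1\le j<n}\theta_k(j)$ satisfy $|W_k(n)|\le B$. Then*
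$$|\zeta_k(n)-\zeta_k(n_1)|\le(2M-1)B.$$

*Proof.* The numbers $\zeta_k^+(n)=\zeta_k(n_1)+2Bk+W_k(n)$ are nondecreasing in $k$. Hence $\zeta^+$ obeys the same recursion as $\zeta$. Rearrangement preserves componentwise inequalities, and $\zeta(n_1)\le\zeta^+(n_1)$, so $\zeta(n)\le\zeta^+(n)$. Comparison with $\zeta_k(n_1)-2B(M-1-k)+W_k(n)$ gives the lower bound. ∎

In higher dimensions, an exchange caused by one coordinate also redirects the steps in the others, so we count exchanges instead. A *change of level $r$* occurs at time $n\ge1$ if $r$ is the smallest index such that $\kappa_{i,r}(n)\ne\kappa_{i,r}(n-1)$ for some $i$.

**Lemma 4.** *Let the walk be $b$-adic and let ties be broken consistently. Suppose that $(n_1,n_2]$ contains no change of level less than $r$, and $\gamma$ changes of level $r$. Then*
$$\gamma\le N^3\Big(A+\max_i|z_{i,r}(n_2)-z_{i,r}(n_1)|\Big).\tag{3}$$
*If $r=s$, then also $\gamma\le2N^4A$.*

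*Proof.* Put $\zeta_i(n)=z_{i,r}(n)+i/N$ under the first rule for ties, and $\zeta_i(n)=z_{i,r}(n)$ under the second. Define
$$\Phi(n)=\sum_i\kappa_{i,r}(n)\zeta_i(n),\qquad G(n)=\sum_i\big(\kappa_{i,r}(n)-\kappa_{i,r}(n-1)\big)\zeta_i(n).$$
The first $r-1$ entries of the label of each chain are constant on $[n_1,n_2]$. Among all labelings with these entries, $\kappa(n)$ maximizes $\sum_i\kappa_{i,r}\zeta_i(n)$, by the rearrangement inequality. Thus $G(n)\ge0$ on $(n_1,n_2]$.

Suppose that a change of level $r$ occurs at time $n$. Then two chains $i,j$ with the same first $r-1$ entries satisfy
$$\kappa_{i,r}(n-1)<\kappa_{j,r}(n-1),\qquad \zeta_i(n)>\zeta_j(n),$$
since otherwise either rule would reproduce the old $r$th entries. The difference $\zeta_i(n)-\zeta_j(n)$ is a multiple of $1/N$. Exchanging the two old labels therefore increases the sum by at least $1/N$, so $G(n)\ge1/N$.

Next,
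$$\Phi(n)-\Phi(n-1)=G(n)+\sum_k k_r\,\eta_{k,r}(n-1).$$
Summing and using (2), we get
$$\gamma/N\le\Phi(n_2)-\Phi(n_1)+N^2A.$$
Maximality gives $\Phi(n_1)\ge\sum_i\kappa_{i,r}(n_2)\zeta_i(n_1)$, and (3) follows.

If $r=s$, each column keeps its chains throughout the interval. Lemma 3, applied to the ordered values of $\zeta$ in each column, gives $\Phi(n_2)-\Phi(n_1)\le N^2(2N-1)A$. This proves the second bound. ∎

**Recurrence of digital sequences.** With a digital sequence, changes cannot become rare without stopping altogether.

**Lemma 5.** *Let $Y$ be digital, let the walk be $b$-adic, and let ties be broken consistently. There is an integer $L$, independent of the initial states, such that if no change occurs at $L$ consecutive times, then none occurs afterwards.*

*Proof.* Write $p=nN+p'$ with $0\le p'<N$. The $m$ digits that specify the cell of $y_p$ are affine in the digits of $p'$ and $n$. By admissibility, the linear part in $p'$ is invertible. Solving for $p'$ shows that the vector of the first $a$ digits of $u_k(n)$ has the form $g(k)+B(n)$, where $B(n)\in\mathbb F_b^a$ is linear in the digits of $n$. These $a$ digits determine $\eta_k(n)$.

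Put $\ell=b^{t+a}$. Call the times $j\ell,\dots,(j+1)\ell-1$ a *round*, of *type* $B(j\ell)$. Since $B(j\ell+i)=B(j\ell)+B(i)$ for $0\le i<\ell$, the type determines all steps in the round. The types form a subspace $H$ of $\mathbb F_b^a$, and all of them occur for $j<b^e$, for some $e$. The types in any aligned run of $b^e$ rounds form a translate of $H$ by an element of $H$. So each such run contains every type.

Take $L=2\ell b^e$. If no change occurs at $L$ consecutive times, the labeling has a constant value $\kappa$ throughout an aligned run of $b^e$ rounds. By Lemma 1, each of these rounds starts and ends in the same centered configuration $z^*$.

The next round also starts from $z^*$, and it has the type of one of these rounds. It repeats that round step by step, with labeling $\kappa$. Indeed, under the first rule the labeling depends only on the centered configuration, and under the second a labeling is kept as long as it satisfies (1). Induction over the rounds completes the proof. ∎

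## 4 Convergence analysis

Except in Proposition 3 and Corollary 1, the constants $c,C,n_0$ depend only on the walk and on $b,t$.

**The worst-case error.** Let $e(n)$ be the supremum of $D^*(\Xi_n,\lambda_n)$ over all initial states, with $\lambda_0=\widehat\lambda_0$. Put $q=\min_r b^{d_r}$.

**Proposition 1.** *For every admissible sequence, every rule for ties, and all $\lambda_0$ and $\Xi_0$,*
$$D^*(\Xi_n,\lambda_n)\le D^*(\Xi_0,\lambda_0)+C\Delta\sqrt n.$$
*Moreover, for $n\ge n_0$,*
$$e(n)\ge c\min\Big(1,\frac{\sqrt n}{q\Lambda(n)}\Big).$$
*In particular, for a $b$-adic walk and $n\ge n_0$, the error $e(n)$ has exact order $\min(1,\sqrt n/q)$. The best choice of batches is the balanced one, which gives $\min(1,\sqrt n\,N^{-1/s})$.*

*Proof.* For the upper bound, we pair the error of each step with a difference of transition probabilities, as in the analysis of rotor-router walks [CS06, SYKY13].

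Fix $h$ and put $w_\tau(x)=\mathbb P[x+S_\tau\in F_h]$. For $0\le j<n$ and $\tau=n-j-1$, set $\delta_j=\widehat\lambda_{j+1}w_\tau-\widehat\lambda_jw_{\tau+1}$. Then
$$\widehat\lambda_n(F_h)-\lambda_n(F_h)=(\widehat\lambda_0-\lambda_0)w_n+\sum_{j<n}\delta_j.\tag{4}$$
The function $w_n$ is a convex combination of indicators of sets $F_g$. So the first term on the right is at most $D^*(\Xi_0,\lambda_0)$ in absolute value.

Define
$$R_j(g,v)=\frac1N\sum_i\mathbf 1\{x_i(j)\in F_g\}\Big(\mathbf 1\{u_{\kappa_i(j)}(j)\in J_v\}-p_v\Big),$$
$$\nu_{\tau,v}(g)=\mathbb P[S_\tau+v=g]-\mathbb P[S_{\tau+1}=g].$$
Expanding $w_\tau$ and using $\sum_vR_j(g,v)=0$, we obtain
$$\delta_j=\sum_v\sum_g\nu_{\tau,v}(g)\,R_j(h-g,v).\tag{5}$$
Lemmas 1 and 2 give $|R_j(g,v)|\le C\Delta$.

Let $T_v$ be the number of steps equal to $v$ among the first $\tau+1$. By exchangeability,
$$\mathbb P[S_\tau+v=g]=\mathbb E\Big[\frac{T_v}{(\tau+1)p_v}\mathbf 1\{S_{\tau+1}=g\}\Big].$$
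Therefore
$$\sum_g|\nu_{\tau,v}(g)|\le\mathbb E\Big|\frac{T_v}{(\tau+1)p_v}-1\Big|\le\frac1{\sqrt{(\tau+1)p_v}}.\tag{6}$$
Hence $|\delta_j|\le C\Delta(\tau+1)^{-1/2}$, and summation gives the upper bound.

For the lower bound, put $M=\lfloor2A(n)\rfloor+1$ and start one chain at $Mk$ for each label $k$. By (2) and induction, the inequalities in (1) are strict up to time $n$, and every chain keeps its label. Choose $r$ with $b^{d_r}=q$. At time $n$, no chain lies in the half-space
$$\{x:x_r-n\mu_r<-A(n)\}.$$

For $n\ge n_0$, we have $A(n)\le\sqrt n/2$, and the central limit theorem gives $\mathbb P[S_{n,r}-n\mu_r<-\sqrt n]\ge c$. A fraction at least $\min(1,\sqrt n/(2Mq))$ of the initial states have $r$th coordinate at most $\sqrt n/2$. So the half-space has $\lambda_n$-measure at least $c\min(1,\sqrt n/(2Mq))$. It is an increasing union of sets $F_h$, which proves the lower bound.

For a $b$-adic walk, $\Lambda\le t+a$ and $\Delta\le C/q$. Finally, $q\le N^{1/s}$ always, and $q\ge N^{1/s}/b$ for balanced batches. ∎

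**Arbitrary initial states.** The lower bound uses chains that start far apart. Chains that start together exchange labels often, and one could hope that this keeps the diffusion going. On the line it does not.

**Proposition 2.** *Let $s=1$, and let the walk and all chains start at $0$. For every admissible sequence, every rule for ties, and all $n\ge1$,*
$$\max_i|x_i(n)-n\mu|\le(2N-1)A(n).\tag{7}$$
*The error $D^*(\Xi_n,\lambda_n)$ tends to $0$ if $\sqrt n\,\Lambda(N)/N\to0$, and to $1/2$ if $N\Lambda(n)/\sqrt n\to0$. For a $b$-adic walk, these conditions are $n/N^2\to0$ and $n/N^2\to\infty$.*

*Proof.* Inequality (7) follows from (2) and Lemma 3, applied to the ordered centered states. The first limit follows from Proposition 1.

In the second case, all chains lie in an interval of length $o(\sqrt n)$ around $n\mu$. The empirical distribution function passes from $0$ to $1$ on this interval. The true one equals $1/2+o(1)$ there, by the central limit theorem. ∎

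In the plane there is a second way to fail. We say that the simulation *freezes* if only finitely many changes occur.

**Proposition 3.** *Let $Y$ be digital, let the walk be $b$-adic, and let ties be broken consistently. Fix the batch sizes and any initial states. If the simulation freezes, the centered states $z_i(n)$ are bounded. If it does not freeze, then $s\ge2$, and there is $c>0$ such that the following hold.*

*(a) If $s=2$, then $\max_i|z_{i,1}(n)|\ge cn$ for all large $n$.*

*(b) If $s\ge3$, then $\omega(n):=\max_{i,\ j\le n}|z_i(j)|\ge cn^{1/(s-1)}$ for all large $n$.*

*(c) If $s=3$, no subsequence of the paths $\theta\mapsto n^{-1/2}\big(z_i(\lfloor n\theta\rfloor)\big)_{0\le i<N}$ converges uniformly on $[0,1]$ to a continuous limit.*

*Proof.* The first assertion follows from (2). Suppose that the simulation does not freeze. By Lemma 5, any $L$ consecutive times contain a change. Put $L'=L(\lfloor2N^4A\rfloor+1)$. Any $L'$ consecutive times then contain more than $2N^4A$ changes. By Lemma 4, one of them has level less than $s$. Thus $s\ge2$.

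Let $\Gamma_r(n)$ be the number of changes of level at most $r$ in $(0,n]$, with $\Gamma_0=0$. We have shown that
$$\Gamma_{s-1}(n)\ge n/L'-1.\tag{8}$$
For $s=2$, combining (8) with (3) for $r=1$ gives
$$\max_i|z_{i,1}(n)-z_{i,1}(0)|\ge\frac{n/L'-1}{N^3}-A,$$
which proves (a).

In general, removing the times of changes of level less than $r$ leaves at most $\Gamma_{r-1}(n)+1$ intervals. Applying (3) to each of them yields
$$\Gamma_r(n)+1\le\big(\Gamma_{r-1}(n)+1\big)\big(1+N^3(A+2\omega(n))\big).$$
Iterating up to $r=s-1$ and using (8) proves (b).

Suppose that (c) fails along a subsequence. Along it, $\omega(n)=O(\sqrt n)$, so $\Gamma_1(n)\le C\sqrt n$ by (3). Given $\varepsilon>0$, we can cut $[0,n]$, for large $n$, into a fixed number $M$ of intervals on which each $z_i$ oscillates by at most $\varepsilon\sqrt n$. Cutting again at the changes of level $1$ and applying (3), we obtain
$$\Gamma_2(n)\le\Gamma_1(n)+\big(\Gamma_1(n)+M\big)N^3\big(A+\varepsilon\sqrt n\big).$$
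Hence $\limsup\Gamma_2(n)/n\le CN^3\varepsilon$ along the subsequence. For small $\varepsilon$ this contradicts (8). ∎

Let $\widehat\sigma^2(n)$ be the trace of the covariance matrix of $\widehat\lambda_n$. The corresponding quantity for the walk grows linearly in $n$.

**Corollary 1.** *Let $s=2$, let $Y$ be digital, and let ties be broken consistently. Fix the batch sizes and the initial states.*

*(a) For a $b$-adic walk, $\widehat\sigma^2(n)$ is either bounded or of exact order $n^2$.*

*(b) Fix $V$ and the order of the intervals $J_v$. The probability vectors for which $\widehat\sigma^2(n)$ has exact order $n$ form a meager subset of the simplex.*

*Proof.* At each step every label is used once, so (2) shows that the average of the $z_i(n)$ is bounded. Also $|z_i(n)|=O(n)$. Part (a) now follows from Proposition 3.

For (b), let $E_M$ be the set of vectors for which $1/M\le\widehat\sigma^2(n)/n\le M$ for all $n\ge M$. Every nonempty open set contains a $b$-adic vector. By (a), that vector violates the condition at some time $n\ge M$. Lowering the interior endpoints of the $J_v$ by any sufficiently small amounts leaves the first $n$ steps unchanged. The open set therefore has a nonempty open subset that misses $E_M$. So each $E_M$ is nowhere dense. ∎

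**Independent scrambling.** The loss of accuracy with time disappears if we keep the sort and remove the dependence between blocks. We use Owen's bound [Owe98]: the average of $f\in L^2$ over a $(t,m,s+1)$-net with nested uniform scrambling is unbiased, and its variance is at most
$$b^t\Big(\frac{b+1}{b-1}\Big)^{s+1}\frac1N\int f^2.\tag{9}$$

**Proposition 4.** *Replace the blocks $Y_j$ by independent nested uniform scramblings of a $(t,m,s+1)$-net with one point in each $I_k\times[0,1)$. Let $\Xi_0$ be deterministic, let $\lambda_0=\widehat\lambda_0$, and break ties using only the past. Then $\widehat\lambda_n(F_h)$ is unbiased, and*
$$\sup_{n,h}\operatorname{Var}\widehat\lambda_n(F_h)\le C\,\frac{\Delta(1+\log N)}N.$$
*For balanced batches this is $O(N^{-1-1/s}\log^2N)$, with one logarithm fewer for a $b$-adic walk.*

*Proof.* Scrambling almost surely preserves the net property and the property of one point per cell. Given the past, each $u_k(j)$ is uniform. So each chain is a true random walk, and the $\delta_j$ in (4) are martingale differences. This proves unbiasedness and shows that the variance equals $\sum_j\mathbb E\delta_j^2$. We bound these terms in two ways.

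Given the past, $R_j(g,v)$ is the average over the net of
$$f(y)=\mathbf 1_\Omega(y_1,\dots,y_s)\big(\mathbf 1_{J_v}(y_{s+1})-p_v\big),$$
where $\Omega$ is the union of the cells of the chains in $F_g$. Split each initial segment in Lemma 2 into aligned runs, fewer than $b$ of each length. On a run of length $b^l$ with $l>t$, replace $\mathbf 1_{J_v}$ by its averages over the elementary intervals of length $b^{t-l}$. On the shorter runs and on the exceptional columns, replace $f$ by $0$. The resulting function $f_0$ has integral zero, and the net integrates it exactly.

We have $|f-f_0|\le1$. On each run, this difference is supported on a set of volume at most $2b^{t-m}$, and it vanishes if $l\ge t+a$. Including the exceptional columns, we get $\int(f-f_0)^2\le C\Delta$. By (9), $\mathbb ER_j(g,v)^2\le C\Delta/N$. Then (5), (6) and Minkowski's inequality give
$$\mathbb E\delta_j^2\le\frac{C\Delta}{N(n-j)}.\tag{10}$$

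Applying (9) directly to $\delta_j$ gives instead
$$\mathbb E\delta_j^2\le\frac C{N^2}\sum_i\mathbb E\Big(w_{n-j-1}(x_i(j+1))-w_{n-j}(x_i(j))\Big)^2.$$
For each $i$, the differences on the right are martingale increments. Hence, for $0\le\ell\le n$,
$$\sum_{j=n-\ell}^{n-1}\mathbb E\delta_j^2\le\frac C{N^2}\sum_i\mathbb E\big[\big(w_\ell(1-w_\ell)\big)(x_i(n-\ell))\big].\tag{11}$$
If $\Delta>1/2$, the choice $\ell=n$ finishes the proof.

Otherwise let $n\ge1$ and take $\ell=\lfloor n\Delta^2\rfloor\le n/4$. Put $X=x_i(n-\ell)$, and let $S,S'$ be copies of $S_\ell$, independent of each other and of $X$. The expectation on the right of (11) equals
$$\mathbb P[X+S\in F_h,\ X+S'\notin F_h]\le\sum_r\mathbb E|S_r-S'_r|\,\max_g\mathbb P[X_r=g]\le C\sqrt{\frac{\ell}{n-\ell}}\le C\Delta.$$
Here we used the standard bound $\max_g\mathbb P[S_{j,r}=g]\le Cj^{-1/2}$ for a nondegenerate walk on $\mathbb Z$ [Spi76]. By (10), the remaining terms sum to at most
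$$\frac{C\Delta}N\Big(1+\log\frac n{\ell+1}\Big)\le\frac{C\Delta}N\Big(1+2\log\frac1\Delta\Big).$$
Since $\Delta\ge1/N$, the result follows. ∎

## 5 Examples

Both examples are worked out by hand.

### 5.1 A European call on a binomial lattice

Consider the model of [CRR79] with $n$ steps, maturity $T$, volatility $\sigma$, interest rate $r_0$, initial price $Z_0$ and strike $K$. The terminal price is $Z_0\exp(\sigma\sqrt{T/n}\,S_n)$. The steps are $\pm1$, and their mean $\mu$ depends on $n$ and satisfies $\sigma\sqrt{Tn}\,\mu\to(r_0-\sigma^2/2)T$.

The right side of (7) is $O(N\log n)$ uniformly in the step probabilities. So if $N\log n=o(\sqrt n)$, all simulated terminal prices tend to the median of the limiting lognormal law. For every admissible sequence with fixed $b$ and $t$, the computed option price then tends to
$$e^{-r_0T}\max\big(Z_0e^{(r_0-\sigma^2/2)T}-K,\ 0\big).$$

Take the parameters of the second asset in [ELL08, Section 5.2]: $Z_0=40$, $K=35$, $\sigma=0.3$, $r_0=0.05$ and $T=7/12$. The limit is about $4.97$, while the Black–Scholes price is about $7.19$. For any fixed $N$, refining the lattice thus produces convergence to a wrong price.

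### 5.2 Four chains driven by the Sobol' sequence

Let $s=b=2$ and $d_1=d_2=1$. Put $\varphi(u)=(2e_1-1,2e_2-1)$, where $e_1,e_2$ are the first two binary digits of $u$. The walk takes the four steps $(\pm1,\pm1)$ with equal probabilities.

We use the three-dimensional Sobol' sequence [Sob67] in natural order. Its first coordinate is the van der Corput sequence, and its second comes from the polynomial $x+1$. Its third comes from $x^2+x+1$, with initial direction numbers $1/2$ and $3/4$. This is an admissible $(1,3)$-sequence.

Every direction number of the second coordinate begins with the digit $1$. Those of the third begin with $10,11,01$, repeated periodically. Write $p=\sum_j\pi_j2^j$, so that the binary digits of the block index $n$ are $n_j=\pi_{j+2}$. Modulo $2$,
$$k_1=\pi_0,\qquad k_2=\sum_j\pi_j,\qquad e_1=\sum_{j\not\equiv2\ (3)}\pi_j,\qquad e_2=\sum_{j\not\equiv0\ (3)}\pi_j.$$
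Consequently,
$$e_1=k_2+\alpha(n),\qquad e_2=k_1+k_2+\beta(n),$$
where $\alpha(n)=n_0+n_3+n_6+\cdots$ and $\beta(n)=n_1+n_4+n_7+\cdots$.

Started from the grid of spacing $\lfloor2A\rfloor+1$, the simulation freezes, as in the proof of Proposition 1. Now start chains $0,1,2,3$ at
$$(-3,0),\qquad(0,-5),\qquad(1,5),\qquad(4,0).$$
Their labels are $(0,1)$, $(0,0)$, $(1,1)$, $(1,0)$. At the times $4j,\dots,4j+3$, the function $\beta$ takes one value twice and then the other value twice. For $\alpha$ there are two cases.

- **$\alpha=0,1,0,1$.** No label changes, and after four steps every chain is back where it was.
- **$\alpha=1,0,1,0$.** The first horizontal steps are $-1,+1,-1,+1$. Chains $1$ and $2$ cross, and the labels become $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$. The next horizontal steps are $-1,-1,+1,+1$, which restores the labels. Each chain has changed the parity of $k_1+k_2$ between the two steps, so its two vertical steps cancel. The following two steps have the same net effect. In total, chain $0$ moves four units left, chain $3$ moves four units right, and the other two return.

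In both cases the vertical displacements are at most $2$, so chain $1$ stays below the outer chains and chain $2$ stays above them. No tie affects the sort. The argument continues to apply as the outer chains move away. The second case occurs twice in every aligned run of sixteen steps, so
$$x_0(16j)=(-3-8j,\,0),\qquad x_3(16j)=(4+8j,\,0).$$
The outer chains escape at speed $1/2$, although the walk has mean zero. Both alternatives in Corollary 1(a) therefore occur.

This example also shows that the digital assumption cannot be dropped. Exchanging the blocks $Y_{2i}$ and $Y_{2i+1}$, for any set of indices $i$, gives another admissible $(1,3)$-sequence. By such exchanges we can choose between the two cases freely for each $j$. If we choose the second case exactly when $j$ is a square, then $\widehat\sigma^2(n)$ has order $n$.

## 6 Conclusion

Using one low-discrepancy sequence for all steps limits the number of steps that sorted QMC simulation can take. For $b$-adic random walks with balanced batches, the worst-case error tends to zero exactly when $n=o(N^{2/s})$. On the line, the same threshold holds for chains started at one point. In the plane, with a digital sequence and consistent ties, no initial configuration gives such a walk a simulated variance of the right order in the long run. Independent scrambling removes the restriction on $n$.

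Three questions remain open. We have not determined the threshold for a common starting point when $s\ge2$. For planar walks that are not $b$-adic, Corollary 1 gives only a statement about Baire category. Finally, we do not know whether the exponent $1/(s-1)$ in Proposition 3 is attained for $s\ge3$.
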